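\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Val}{\mathsf{Val}}

\begin{document}

\title[From Sub-Barrier Certificates to Pareto Shocks]{From Sub-Barrier Certificates to Pareto Shocks: A Comparison Principle for Stochastic Networks with Linear Max-Type Gains and Independent Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

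\begin{abstract}
This paper studies what local barrier certificates imply about the whole trajectory of a large-scale interconnected stochastic system. We consider discrete-time networks with independent noises whose subsystems admit control sub-barrier certificates with linear $\max$-type gains. We prove that the joint law of all certificates over any finite horizon is dominated by that of a deterministic $\max$-linear system driven by independent Pareto inputs, and we determine exactly which gain matrices this system may have. Conversely, given finitely many thresholds per subsystem, we construct one network that obeys the local inequalities and reaches each threshold whenever a system of the same form, with smaller gains and inputs, does. These results bound the violation probability of every finite-horizon specification, including those given by deterministic finite automata. Suppose that labels are certified by at most $\ell$ thresholds per subsystem and that each certificate enters at most $\Delta$ local inequalities. Then our bound is optimal among those using only the certificate data, up to factors $4\Delta^2$ in the gains, $4\ell$ in the offsets and $\ell$ in the initial levels. These factors do not otherwise depend on the network, the horizon or the automaton. When labels are certified by a fixed number of levels of a weighted maximum of the certificates, and a small-gain condition holds, the cost of computing the bound is linear in the size of the network and polynomial in the horizon and the size of the automaton.
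\end{abstract}

\maketitle

\section{Introduction}

Barrier certificates give probabilistic guarantees for stochastic systems without discretizing the state set \cite{Kus67,PJP07}. Temporal specifications can be handled by splitting an automaton into reachability tasks \cite{WTL16,JSZ21}, and complete supermartingale proof rules are now known for $\omega$-regular properties \cite{AGIR26}. All these methods look for functions of the full state, which is out of reach for large networks.

Anand, Lavaei and Zamani \cite{ALZ22} proposed to look only for \emph{control sub-barrier certificates} of the subsystems. They join these by a maximum, as in deterministic small-gain theory \cite{DRW10}, and combine the resulting reachability bounds along the paths of a deterministic finite automaton (DFA). Their stated goal is a tight bound on the probability of satisfying the specification. Two obstacles remain. First, an expected maximum is not bounded by the maximum of the expectations, so the composition step is not valid with the constants given there (cf.\ Remark~\ref{rem:gap}). Second, a specification depends on the \emph{joint} behavior of many subsystems at many times, and a list of reachability bounds retains little of it.

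In this paper, we replace both steps by a comparison principle. Suppose that the noises are independent and that the values $V_i(k)$ of the local certificates satisfy
\[
\E\big[V_i(k+1)\,\big|\,x(k)\big]\leq\max\Big\{\max_j\gamma_{ij}V_j(k),\,c_i\Big\}.
\]
We show that the entire array $(V_i(k))_{i,k}$ is stochastically dominated by the solution of
\[
Y_i(k+1)=\max\Big\{\max_j a_{ij}Y_j(k),\,c_i\,\xi_i(k+1)\Big\},
\]
where the $\xi_i(k)$ are independent, $\PP\{\xi_i(k)>s\}=1/s$ for $s\geq1$, and the initial condition is absorbed in the first input. This holds for all such networks if and only if $\sum_i\gamma_{ij}/a_{ij}\leq1$ for every $j$ (Theorem~\ref{thm:comp}). The noise of the network may act in an arbitrary state-dependent way. In the comparison system it appears only as an external input with a fixed law.

We then show that little is lost. A single network with the given certificate data reproduces all threshold crossings of a comparison system with smaller gains and inputs (Theorem~\ref{thm:real}). For labels certified by thresholds, the worst-case violation probability of \emph{every} finite-horizon specification therefore lies between two values of one explicit recursion (Theorem~\ref{thm:spec}). The specification need not be monotone, and no small-gain assumption is used. For labels certified by a fixed number of levels of a weighted maximum, a small-gain condition reduces this recursion to a finite one whose number of states does not depend on the number of subsystems (Theorem~\ref{thm:count}).

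Compositional barrier certificates under sum-type conditions are constructed in \cite{NSZ22}. They yield one scalar drift inequality for the network. In comparison, we bound the joint law of all local certificates and prove a converse for all specifications. The closest result that we know is due to Kendall \cite{Ken04}. He dominates a single Foster--Lyapunov function by a process that is \emph{multiplied} by a new Pareto variable at each step. That process is positive recurrent only for drift rates below $1/e$, and he shows that co-adapted domination cannot avoid this restriction without subsampling. Our shocks enter only through the input, and for a single system the drift rate is preserved exactly. There is no conflict, because we do not require a co-adapted coupling.

For one subsystem and $c_1=0$, our comparison amounts to Ville's inequality \cite{Vil39}. The scalar computation in Lemma~\ref{lem:absorb} is the randomized Markov inequality of \cite{RM23}. Maxima of several supermartingales in a common filtration are studied in \cite{EP26} for the purpose of merging $p$-values. Recursions of the above form are known in extreme value theory as max-autoregressive processes \cite{DR89}. The main new step is Lemma~\ref{lem:dec}, which splits a coupled network into supermartingales whose next values are conditionally independent.

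\section{Discrete-Time Stochastic Control Systems}

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and $s_+=\max\{s,0\}$. Inequalities, products and maxima ($\vee$) of vectors and arrays are taken entrywise. For $A=(a_{ij})\in\Rp^{N\times N}$ and $v\in\Rp^N$, we set $(A\otimes v)_i=\max_ja_{ij}v_j$. A set $G\subseteq\Rp^N$ is an \emph{upper set} if $v\in G$ and $v\leq v'$ imply $v'\in G$. A random variable $\xi\geq1$ is \emph{Pareto} if $\PP\{\xi>s\}=1/s$ for all $s\geq1$. All sets and maps are Borel.

\subsection{Interconnected Systems}
We assume that local controllers have been chosen. We substitute them, together with the interconnection constraints, into the dynamics.

\begin{definition}\label{def:net}
A \emph{network} consists of Borel spaces $X_1,\dots,X_N$, a deterministic initial state $x(0)\in X=\prod_iX_i$, and dynamics
\[
x_i(k+1)=f_i(x(k),\varsigma_i(k)),\qquad i\in[N],\ k\geq0.
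\]
The noises $\varsigma_i(k)$ are independent over all pairs $(i,k)$, and their laws do not depend on $k$.
\end{definition}

We denote by $\F_k$ the sigma-algebra generated by the noises at times $0,\dots,k-1$.

\section{Control Sub-Barrier Certificates}

\begin{definition}\label{def:cert}
Let $\Gamma=(\gamma_{ij})\in\Rp^{N\times N}$ and $c,\eta\in\Rp^N$. A network is \emph{certified by} $(\Gamma,c,\eta)$ if it is equipped with functions $B_i:X_i\to\Rp$ such that $B_i(x_i(0))\leq\eta_i$ and
\begin{equation}\label{eq:drift}
\E\big[B_i(f_i(x,\varsigma_i(0)))\big]\leq\max\Big\{\max_j\gamma_{ij}B_j(x_j),\,c_i\Big\}
\qquad\forall x\in X,\ i\in[N].
\end{equation}
\end{definition}

We call $\gamma_{ij}$, $c_i$ and $\eta_i$ the gains, offsets and initial levels. We write $B(x)=(B_i(x_i))_{i\in[N]}$ and $V(k)=B(x(k))$. We let $\Delta$ be the largest number of nonzero entries in a column of $\Gamma$, with $\Delta=1$ if $\Gamma=0$.

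\begin{remark}
The certificates of \cite[Definition 3.2]{ALZ22} satisfy \eqref{eq:drift} with $\mathcal K_\infty$ gains $\kappa_{ij}(B_j)$ in place of $\gamma_{ij}B_j$. Suppose that $\varrho_i\in\mathcal K_\infty$ have concave inverses and that $\varrho_i^{-1}\circ\kappa_{ij}\circ\varrho_j(s)\leq\gamma_{ij}s$. By Jensen's inequality, the functions $\varrho_i^{-1}\circ B_i$ then satisfy \eqref{eq:drift} with offsets $\varrho_i^{-1}(c_i)$. The finite-horizon bounds of \cite{ALZ22} also require a concave rescaling and a linear bound of this kind, and both case studies there have linear gains.
\end{remark}

\begin{remark}\label{rem:gap}
The proof of \cite[Theorem 4.4]{ALZ22} moves an expectation inside a maximum, and the drift inequality obtained there is false. Let $x_i(k+1)=\varsigma_i(k)$ be Bernoulli variables with mean $c_0\in(0,1)$, and let $B_i(x_i)=x_i^2$. The hypotheses hold with identity rescalings and offsets $c_0$. At $x=0$, however, the next value of $\max_iB_i$ has mean $1-(1-c_0)^N$, which exceeds $c_0$ for $N\geq2$. The same obstruction is noted for switching systems in \cite[Remark 3]{ADGR26}. We do not use that theorem.
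\end{remark}

\section{Compositional Construction of a Comparison System}

\subsection{Shock Systems}
Given $(\Gamma,c,\eta)$, put $d(1)=c\vee(\Gamma\otimes\eta)$ and $d(k)=c$ for $k\geq2$. Let $\xi=(\xi_i(k))_{i\in[N],k\geq1}$ be an array of independent Pareto variables, which we call shocks.

\begin{definition}
For $A\in\Rp^{N\times N}$ and $b>0$, the \emph{shock system} $Y=Y^{A,b}$ is
\begin{equation}\label{eq:shock}
Y(0)=0,\qquad Y(k)=\big(A\otimes Y(k-1)\big)\vee b\,d(k)\xi(k),\quad k\geq1.
\end{equation}
\end{definition}

\subsection{The Comparison Principle}
We now state the first main result.

\begin{theorem}\label{thm:comp}
For $\Gamma,A\in\Rp^{N\times N}$, the following are equivalent.
\begin{enumerate}
\item[(i)] One has $a_{ij}>0$ whenever $\gamma_{ij}>0$, and
\begin{equation}\label{eq:adm}
\sum_{i:\,\gamma_{ij}>0}\frac{\gamma_{ij}}{a_{ij}}\leq1\qquad\forall j\in[N].
\end{equation}
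\item[(ii)] For all $c,\eta\in\Rp^N$, every network certified by $(\Gamma,c,\eta)$, every $T\geq1$ and every bounded nondecreasing $\varphi:\Rp^{N\times T}\to\R$,
\begin{equation}\label{eq:dom}
\E\,\varphi\big(V(1),\dots,V(T)\big)\leq\E\,\varphi\big(Y^{A,1}(1),\dots,Y^{A,1}(T)\big).
\end{equation}
\end{enumerate}
\end{theorem}

We call $A$ \emph{admissible} if (i) holds. For $\Gamma\neq0$, the matrix $a\Gamma$ is admissible exactly when $a\geq\Delta$. By Strassen's theorem \cite{Str65}, inequality \eqref{eq:dom} for all $\varphi$ is equivalent to the existence of a coupling in which $V(k)\leq Y^{A,1}(k)$ for all $k\in[T]$ almost surely.

The theorem rests on two lemmas. The first says that a Pareto variable absorbs any independent nonnegative factor of mean at most one.

\begin{lemma}\label{lem:absorb}
Let $u\in\Rp^n$. Let $u'_1,\dots,u'_n,\xi_1,\dots,\xi_n$ be independent, with $u'_z\geq0$, $\E u'_z\leq u_z$ and $\xi_z$ Pareto. Then $\E g(u'\xi)\leq\E g(u\xi)$ for every bounded nondecreasing $g:\Rp^n\to\R$.
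\end{lemma}

The second lemma attributes each certificate value to one earlier input. Fix $T$. For $u\in\Rp^{N\times T}$, let $\Psi_k(u)$ be the state of \eqref{eq:shock} at time $k\leq T$ when $b=1$ and $\xi$ is replaced by $u$. The map $\Psi_k$ is nondecreasing and depends only on entries of $u$ with time index at most $k$.

\begin{lemma}\label{lem:dec}
Let $A$ be admissible, and consider a network certified by $(\Gamma,c,\eta)$. There are $\F_k$-measurable nonnegative arrays $W(k)=(W_z(k))_{z\in[N]\times[T]}$, $0\leq k\leq T$, such that:
\begin{enumerate}
\item[(a)] $W_{(j,t)}(k)=1$ whenever $k<t$;
\item[(b)] for $k\in[T]$, the entries of $W(k)$ are conditionally independent given $\F_{k-1}$, and $\E[W(k)\,|\,\F_{k-1}]\leq W(k-1)$;
\item[(c)] for $k\in[T]$, $V(k)\leq\Psi_k(W(k))$ almost surely.
\end{enumerate}
\end{lemma}

All proofs are collected in the Appendix. The next corollary recovers the recursion sought in \cite{ALZ22} for the maximum of the certificates, with a random input in place of the offset.

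\begin{corollary}\label{cor:max}
Suppose that $w\in\R_{>0}^N$ and $\kappa>0$ satisfy
\begin{equation}\label{eq:sg}
\sum_iw_i\gamma_{ij}\leq\kappa w_j\qquad\forall j\in[N].
\end{equation}
In every network certified by $(\Gamma,c,\eta)$, the process $\max_iw_iV_i(k)$ is dominated, in the sense of \eqref{eq:dom}, by
\[
Z(0)=0,\qquad Z(k)=\max\Big\{\kappa Z(k-1),\,\max_iw_id_i(k)\xi_i(k)\Big\}.
\]
If $\kappa\leq1$, then for each $\beta>0$,
\begin{equation}\label{eq:safe}
\PP\Big\{\max_{k\in[T]}\max_iw_iV_i(k)\geq\beta\Big\}\leq1-\prod_{k=1}^T\prod_{i=1}^N\Big(1-\frac{w_id_i(k)}{\beta}\Big)_+,
\end{equation}
and equality holds for some certified network.
\end{corollary}

\subsection{A Network That Realizes a Shock System}
Pareto variables have infinite mean, so a shock system with nonzero inputs does not itself satisfy \eqref{eq:drift}. Its threshold crossings can nevertheless be reproduced. For each $i$, fix a set $\mathcal T_i\subset\R_{>0}$ of at most $\ell$ thresholds, where $\ell\geq1$.

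\begin{theorem}\label{thm:real}
Let $\lambda\in(0,1)$, and let $\theta_{ij}\geq0$ satisfy $\sum_i\theta_{ij}\leq1$ for all $j$. Put
\begin{equation}\label{eq:low}
a_{ij}=\lambda^2\theta_{ij}\gamma_{ij},\qquad b=(1-\lambda)^2/\ell.
\end{equation}
There is a network certified by $(\Gamma,c,\eta)$, with scalar subsystems and noises $\varsigma_i(k-1)=\xi_i(k)$, such that
\begin{equation}\label{eq:real}
Y^{A,b}_i(k)\geq\beta\ \Longrightarrow\ V_i(k)\geq\beta\qquad\forall i\in[N],\ k\geq1,\ \beta\in\mathcal T_i.
\end{equation}
In particular, one may take $A=\Gamma/(4\Delta)$ and $b=1/(4\ell)$.
\end{theorem}

The loss of a factor of order $\Delta$ in this theorem is unavoidable.

\begin{proposition}\label{prop:opt}
For every even $\Delta$, there are data $(\Gamma,c,\eta)$ with this value of $\Delta$, and thresholds with $\ell=1$, that have the following property. If $a,b\in(0,1]$ and some certified network can be coupled with $Y^{a\Gamma,b}$ so that \eqref{eq:real} holds almost surely, then $ab\leq8/\Delta$.
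\end{proposition}

\section{Specifications Expressed by DFA}

Let $\AP$ be a finite set of labels. Certificates are tied to labels by lower bounds that hold on the labeled regions.

\begin{definition}
\emph{Guards} are upper sets $G_p\subseteq\Rp^N$, $p\in\AP$, at least one of which equals $\Rp^N$. A labeling function $L:X\to\AP$ is \emph{consistent} if $B(x)\in G_{L(x)}$ for all $x\in X$. We speak of \emph{threshold guards} if membership of $v$ in each $G_p$ is a nondecreasing Boolean function of the tests $v_i\geq\beta$, where $i\in[N]$ and $\beta\in\mathcal T_i$.
\end{definition}

The product unsafe regions of \cite{ALZ22} have guards $\{v:v_i\geq\beta_i\ \forall i\}$. The conditions ``some subsystem is unsafe'' and ``at least $m$ subsystems are unsafe'' also give threshold guards. A label about which nothing is certified has guard $\Rp^N$.

A \emph{specification} over the horizon $T$ is a cost $\Phi:\AP^T\to[0,1]$. The main example is the indicator of acceptance by a DFA $\mathcal A^c=(Q,q_0,\AP,\delta,\bar F)$ that recognizes the violating words. The known label of $x(0)$ is absorbed in the choice of $q_0$.

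\begin{problem}\label{prob}
Given $(\Gamma,c,\eta)$, guards and a specification $\Phi$, estimate
\[
\Risk(\Gamma,c,\eta)=\sup\,\E\,\Phi\big(L(x(1)),\dots,L(x(T))\big),
\]
where the supremum is over all networks certified by $(\Gamma,c,\eta)$ and all consistent labeling functions.
\end{problem}

Thus $\Risk$ is the smallest bound on the expected cost that any sound method can derive from these data alone.

To estimate it, let an opponent watch the shock system. At each time $k$, the opponent picks a label whose guard contains $Y(k)$, with the aim of maximizing the cost. For words $\sigma$ of the appropriate length, define backward in time
\begin{align}
U_T(\sigma,y)&=\Phi(\sigma),\notag\\
U_k^*(\sigma,y)&=\max_{p:\,y\in G_p}U_k(\sigma p,y),\label{eq:dp}\\
U_{k-1}(\sigma,y)&=\E\,U_k^*\big(\sigma,(A\otimes y)\vee b\,d(k)\xi(k)\big).\notag
\end{align}
Let $\Val(A,b)$ be the value of $U_0$ at the empty word and $y=0$. The following theorem is the second main result.

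\begin{theorem}\label{thm:spec}
Fix $(\Gamma,c,\eta)$, guards, a horizon $T$ and a specification $\Phi$.
\begin{enumerate}
\item[(a)] If $A$ is admissible, then $\Risk(\Gamma,c,\eta)\leq\Val(A,1)$.
\item[(b)] For threshold guards, and $A,b$ as in \eqref{eq:low}, $\Risk(\Gamma,c,\eta)\geq\Val(A,b)$.
\end{enumerate}
In particular, for threshold guards with at most $\ell$ thresholds per subsystem,
\begin{equation}\label{eq:sand}
\Val\Big(\frac{\Gamma}{4\Delta},\frac1{4\ell}\Big)\leq\Risk(\Gamma,c,\eta)\leq\Val(\Delta\Gamma,1)\leq\Risk(4\Delta^2\Gamma,4\ell c,\ell\eta).
\end{equation}
\end{theorem}

The last inequality is the sense in which our bound is optimal. No sound method can return a smaller number once the data are enlarged by the stated factors.

\begin{remark}
Self-gains close to one need not be changed much. For $\epsilon\in(0,1)$, take $\theta_{jj}=\lambda=1-\epsilon$, take $\theta_{ij}=\epsilon/\Delta$ for the other nonzero gains, and take $\theta_{ij}=0$ elsewhere. Replacing each nonzero gain by $\gamma_{ij}/\theta_{ij}$ gives an admissible matrix. The self-gains in (a) and (b) are then $\gamma_{jj}/(1-\epsilon)$ and $(1-\epsilon)^3\gamma_{jj}$.
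\end{remark}

\begin{remark}
Suppose that \eqref{eq:drift} holds with right-hand side $\sum_j\gamma_{ij}B_j(x_j)+c_i$, and that each row of $\Gamma$ has at most $m$ nonzero entries. The network is then certified by $((m+1)\Gamma,(m+1)c,\eta)$. Conversely, \eqref{eq:drift} implies this sum-type inequality. Both parts of Theorem~\ref{thm:spec} therefore apply to linear sum-type certificates, with constants that also depend on $m$.
\end{remark}

\section{Controller and Probability Computation}

\subsection{Switching Controllers}
The hybrid controllers of \cite{JSZ21,ALZ22} change with the state of an automaton, and so do their certificates. The upper bound extends to this setting. Let $q(0)=q_0$ and
\[
x_i(k+1)=f_i^{q(k)}(x(k),\varsigma_i(k)),\qquad q(k+1)=\delta\big(q(k),L(x(k+1))\big).
\]

\begin{corollary}\label{cor:switch}
Suppose that, for each $q\in Q$:
\begin{itemize}
\item $f^q$ and $B^q$ satisfy \eqref{eq:drift} with data $(\Gamma^q,c^q)$, and $A^q$ is admissible for $\Gamma^q$;
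\item $L$ is consistent with $B^q$ and guards $(G^q_p)_{p\in\AP}$;
\item $B^q(x)\leq\eta^q$ whenever $L(x)$ labels a transition into $q$ from another state, and also at $x=x(0)$ if $q=q_0$.
\end{itemize}
Let $\varkappa_0$ be the indicator of $\bar F$. For $n\geq1$, let $\varkappa_n(q)$ be $\Val(A^q,1)$ computed with the data of $q$, the horizon $n$ and the cost
\[
\Phi_{q,n}(\sigma)=\begin{cases}\varkappa_{n-\tau}(\delta(q,\sigma_\tau)),&\text{if $\tau$ is the first index with }\delta(q,\sigma_\tau)\neq q,\\ \varkappa_0(q),&\text{if there is no such index.}\end{cases}
\]
Then $\PP\{q(T)\in\bar F\}\leq\varkappa_T(q_0)$.
\end{corollary}

\subsection{Probability Computation}
Recursion \eqref{eq:dp} has an $N$-dimensional state. When labels are certified by levels of a weighted maximum, one counter per level is enough.

\begin{theorem}\label{thm:count}
Fix $\ell\geq1$. Let $w\in\R_{>0}^N$ and $t_1,\dots,t_\ell>0$. Suppose that each guard is either $\Rp^N$ or one of the sets $\{v:\max_iw_iv_i\geq t_m\}$, and that $\Phi$ is the indicator of acceptance by a DFA with state set $Q$. Let $A$ have $n_A$ nonzero entries and satisfy
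\begin{equation}\label{eq:sgA}
w_ia_{ij}\leq w_j\qquad\forall i,j\in[N].
\end{equation}
Then, for every $b>0$, $\Val(A,b)$ is given exactly by a recursion on $Q\times\{0,\dots,T\}^\ell$. It can be computed with
\[
O\big(Tn_A+T^{\ell+1}N+T^{2\ell+1}|Q||\AP|\big)
\]
arithmetic operations and comparisons.
\end{theorem}

If \eqref{eq:sg} holds with $\kappa\leq1$, then replacing each nonzero gain by $\kappa w_j/w_i$ gives an admissible matrix that satisfies \eqref{eq:sgA}. If $\Delta w_i\gamma_{ij}\leq w_j$ for all $i,j$, the theorem computes both values in \eqref{eq:sand}.

\section{Case Study}

Consider a ring of $N=1000$ rooms with temperature errors
\[
e_i(k+1)=0.5e_i(k)+0.005\big(e_{i-1}(k)+e_{i+1}(k)\big)+0.1\varsigma_i(k),\qquad|e_i(0)|\leq0.5,
\]
where the noises are standard Gaussian. The coupling and the noise intensity are those of \cite{ALZ22}, and we have chosen a linear local closed loop. Call an instant \emph{bad} if $|e_i|\geq3$ for some $i$. The requirement is that at most two of the instants $1,\dots,10$ are bad. A decomposition into reachability tasks gains nothing after the first bad instant, since the initial and target regions of the later tasks coincide.

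Take $B_i=e_i^8$ and $\beta=3^8$. By Minkowski's inequality, the conditional $L^8$ norm of $e_i(k+1)$ is at most
\[
0.6\cdot\tfrac56|e_i|+0.05\cdot\tfrac1{10}|e_{i-1}|+0.05\cdot\tfrac1{10}|e_{i+1}|+0.3\cdot\tfrac13105^{1/8}.
\]
A convex combination is at most its largest term. Hence the network is certified with $\gamma_{ii}=\gamma:=(5/6)^8$, $\gamma_{i,i\pm1}=10^{-8}$, $c_i=105/3^8$ and $\eta_i=2^{-8}$. Moreover, $d(1)=c$, and \eqref{eq:sg} holds with $w_i=1$ and $\kappa=1/4$.

In Corollary~\ref{cor:max}, let $D(k)$ be the number of steps for which the input at time $k$ alone keeps $Z\geq\beta$. These variables are independent. For $r\geq1$ they satisfy $\PP\{D(k)\geq r\}\leq\alpha4^{1-r}$, where $\alpha=Nc_1/\beta<2.44\times10^{-3}$. Three instants with $Z\geq\beta$ require $\sum_{k\leq10}D(k)\geq3$. Therefore
\[
\Risk\leq10\cdot\frac{\alpha}{16}+90\cdot\frac{\alpha^2}{4}+120\,\alpha^3<1.7\times10^{-3}.
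\]

For comparison, consider uncoupled scalar subsystems that start at $0$. From $0$, each jumps to $\beta/\gamma^2$ with probability $c_1\gamma^2/\beta$ and otherwise stays. A positive state is multiplied by $\gamma$. This network is certified by the same data, and any jump in the first eight steps violates the requirement. Thus
\[
\Risk\geq1-(1-c_1\gamma^2/\beta)^{8N}>10^{-3}.
\]
In this example, no method based on the same data can improve our bound by a factor of $1.7$.

\section{Discussion}

For networks with independent noises and linear $\max$-type gains, we showed that local certificates control the law of the whole trajectory through a deterministic gain system with Pareto inputs. We characterized the admissible gain matrices and obtained two-sided estimates for all finite-horizon specifications with threshold guards.

The optimality in \eqref{eq:sand} is measured in the data and does not bound the ratio of the two probabilities. Its constants grow with $\Delta$, so it is weak for densely connected networks. The supremum in Problem~\ref{prob} ranges over all consistent labelings, and the labeled regions used for the lower bound need not be products. For switching controllers we proved only the upper bound. The local certificates and controllers were taken as given throughout.

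\section{Appendix}

Throughout, $\mu_i(v)=\max\{(\Gamma\otimes v)_i,c_i\}$.

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
For $y>0$, conditioning on $u'_z$ gives
\[
\PP\{u'_z\xi_z>y\}=\E\min\{1,u'_z/y\}\leq\min\{1,u_z/y\}=\PP\{u_z\xi_z>y\}.
\]
Each of the vectors $u'\xi$ and $u\xi$ has independent entries. Represent both by applying the quantile functions of their entries to the same independent uniform variables. In this coupling the first vector is at most the second, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Call $s=(i,k)\in[N]\times[T]$ a \emph{site} at time $k$, and write $V_s=V_i(k)$. The site is a \emph{root} if $k=1$ or $(\Gamma\otimes V(k-1))_i\leq c_i$. Otherwise, its \emph{parent} is $(j,k-1)$, where $j$ is the least index maximizing $\gamma_{ij}V_j(k-1)$. In that case $\gamma_{ij}$, $a_{ij}$ and $V_j(k-1)$ are all positive. Following parents from $s$ leads to a root $r(s)$. Define
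\[
\omega_s=\begin{cases}d_i(k),&\text{if $s=(i,k)$ is a root},\\ a_{ij}\,\omega_{s'},&\text{if $s=(i,k)$ has parent }s'=(j,k-1).\end{cases}
\]
For a site $s$ at time $k$, its parent, $r(s)$ and $\omega_s$ are all $\F_{k-1}$-measurable. By \eqref{eq:drift} and $V(0)\leq\eta$,
\begin{equation}\label{eq:budget}
\E[V_s\,|\,\F_{k-1}]\leq\begin{cases}\omega_s,&\text{if $s$ is a root},\\ \gamma_{ij}V_{s'},&\text{if $s$ has parent }s'=(j,k-1).\end{cases}
\end{equation}
A root with $\omega_s=0$ thus has $V_s=0$ almost surely, and is then not a parent. It follows that, almost surely, $\omega_s=0$ implies $V_s=0$ for every site.

For a site $z$ at time $t$, put $W_z(k)=1$ if $k<t$. If $k\geq t$, put
\[
W_z(k)=\sum_{s\in I_z(k)}\frac{V_s}{\omega_s},\qquad I_z(k)=\{s\text{ at time }k:\ r(s)=z,\ \omega_s>0\}.
\]
Then (a) holds.

To prove (b), condition on $\F_{k-1}$. This fixes $x(k-1)$, the weights $\omega_s$ at time $k$, and the sets $I_z(k)$, which are pairwise disjoint. The variable $V_i(k)$ is then a function of $\varsigma_i(k-1)$ alone. Different entries of $W(k)$ therefore depend on disjoint sets of independent noises, and so are independent.

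We next bound the conditional means. For $k<t$ there is nothing to prove. For $k=t$, we have $I_z(t)\subseteq\{z\}$, and \eqref{eq:budget} gives a mean of at most $1=W_z(t-1)$. For $k>t$, every site in $I_z(k)$ has its parent in $I_z(k-1)$. Grouping sites by their parents and using \eqref{eq:budget} and \eqref{eq:adm}, we obtain
\[
\E[W_z(k)\,|\,\F_{k-1}]\leq\sum_{s'=(j,k-1)\in I_z(k-1)}\frac{V_{s'}}{\omega_{s'}}\sum_{i:\,\gamma_{ij}>0}\frac{\gamma_{ij}}{a_{ij}}\leq W_z(k-1).
\]

Finally, let $s=(i,k)$. Induction along the path from $r(s)$ to $s$ shows that $\Psi_k(u)_i\geq\omega_su_{r(s)}$ for every array $u$. Since $V_s\leq\omega_sW_{r(s)}(k)$ almost surely, the choice $u=W(k)$ gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
(i)$\Rightarrow$(ii). Take $W$ from Lemma~\ref{lem:dec}, and let $\xi$ be independent of the network. Put
\begin{gather*}
g(u)=\varphi(\Psi_1(u),\dots,\Psi_T(u)),\qquad M(k)=W(0)\vee\dots\vee W(k),\\
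J_k=\E\,g\big(M(k)\vee W(k)\xi\big).
\end{gather*}
Since $\xi\geq1$, we have $M(k)\vee W(k)\xi=M(k-1)\vee W(k)\xi$. Condition on $\F_{k-1}$. By Lemma~\ref{lem:dec}(b), Lemma~\ref{lem:absorb} applies to the function $u\mapsto g(M(k-1)\vee u)$ and gives $J_k\leq J_{k-1}$. All entries of $W(0)$ equal one, so $J_0=\E g(\xi)$, which is the right-hand side of \eqref{eq:dom}. By Lemma~\ref{lem:dec}(c), $V(k)\leq\Psi_k(M(T))$ for all $k\in[T]$. The left-hand side of \eqref{eq:dom} is therefore at most $\E g(M(T))\leq J_T\leq J_0$.

(ii)$\Rightarrow$(i). Fix $j$, numbers $\beta_i>a_{ij}$ for $i\in[N]$, $\epsilon\in(0,1)$ and $s>0$. Let $\eta=0$, $c_j=1$, and $c_i=0$ for $i\neq j$. Give each subsystem a clock and a value $v_i$, initially zero, and let $B_i=v_i$. The next value of $v_i$ is $h_i$ with probability $\min\{1,\mu_i(v)/h_i\}$, and zero otherwise. Here $h_i=1/\epsilon$ in the first step and $h_i=s\beta_i$ afterwards. This network is certified by $(\Gamma,c,\eta)$.

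With probability $\epsilon$ we have $V_j(1)=1/\epsilon$, and then $\mu_i(V(1))\geq\gamma_{ij}/\epsilon$ for all $i$. Otherwise $V(1)=0$, and then $\mu_j(V(1))=1$. The law of $V(1)$ does not depend on $s$. By conditional independence,
\[
\lim_{s\to\infty}s\,\PP\{\exists i:V_i(2)\geq s\beta_i\}=\sum_i\frac{\E\mu_i(V(1))}{\beta_i}\geq\sum_i\frac{\gamma_{ij}}{\beta_i}+\frac{1-\epsilon}{\beta_j}.
\]
For $Y^{A,1}$, the same event requires $\xi_j(1)\geq s$ or $\xi_j(2)\geq s\beta_j$. Its probability is thus at most $(1+1/\beta_j)/s$. Hence (ii) gives $\sum_i\gamma_{ij}/\beta_i\leq1+\epsilon/\beta_j$. Letting $\epsilon\downarrow0$ and then $\beta_i\downarrow a_{ij}$ proves (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
The matrix with entries $a_{ij}=\kappa w_j/w_i$ is admissible by \eqref{eq:sg}. For this matrix, $\max_iw_iY_i^{A,1}(k)=Z(k)$, so the domination follows from Theorem~\ref{thm:comp}. If $\kappa\leq1$, then $Z$ stays below $\beta$ up to time $T$ exactly when $w_id_i(k)\xi_i(k)<\beta$ for all $i\in[N]$ and $k\in[T]$. This gives \eqref{eq:safe}.

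For equality, take scalar states with $v(0)=\eta$ and $B_i=v_i$. Let the next value of $v_i$ be $\beta/w_i$ with probability $\min\{1,w_i\mu_i(v)/\beta\}$, and zero otherwise. If no jump has occurred before time $k$, then $\mu_i(v(k-1))=d_i(k)$. The probability of no jump up to time $T$ is therefore the product in \eqref{eq:safe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
A \emph{walk} of length $r\geq0$ is a sequence $\pi=(i_0,\dots,i_r)$ with
\[
\gamma_\pi:=\prod_{l=1}^r\gamma_{i_li_{l-1}}>0.
\]
Define $\theta_\pi$ and $a_\pi$ by the corresponding products, so that $a_\pi=\lambda^{2r}\theta_\pi\gamma_\pi$. For $u\geq0$, let
\[
H_j(u)=\sup\Big\{\frac{\beta}{\lambda^r\gamma_\pi}:\ \pi=(i_0,\dots,i_r)\text{ a walk},\ i_0=j,\ \beta\in\mathcal T_{i_r},\ b\,a_\pi u\geq\beta\Big\},
\]
where $\sup\emptyset=0$. Each element of this set is at most $b\lambda^r\theta_\pi u\leq u$. Thus $H_j$ is finite, and it is nondecreasing.

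The numbers $\theta_\pi$ sum to at most one over the walks of a given length from $j$. Bounding the supremum by a sum, we obtain for every $m\geq0$
\begin{align}
\E H_j(m\xi_j(1))&\leq\sum_{\pi:\,i_0=j}\ \sum_{\beta\in\mathcal T_{i_r}}\frac{\beta}{\lambda^r\gamma_\pi}\cdot\frac{b\,a_\pi m}{\beta}\notag\\
&\leq\ell bm\sum_{\pi:\,i_0=j}\lambda^r\theta_\pi\leq\frac{\ell bm}{1-\lambda}=(1-\lambda)m.\label{eq:H}
\end{align}

Take $X_j=\Rp$, let $B_j$ be the identity, and define the network by $V(0)=\eta$ and
\[
V_j(k)=\max\Big\{\lambda\big(\Gamma\otimes V(k-1)\big)_j,\ H_j\big(\mu_j(V(k-1))\,\xi_j(k)\big)\Big\}.
\]
By \eqref{eq:H}, from any state $v$ the next value has mean at most $\lambda\mu_j(v)+(1-\lambda)\mu_j(v)$. Hence the network is certified by $(\Gamma,c,\eta)$.

Suppose now that $Y_i^{A,b}(k)\geq\beta\in\mathcal T_i$. Unrolling \eqref{eq:shock} gives a walk $\pi$ of length $r<k$ from some $j$ to $i$ such that $b\,a_\pi d_j(t)\xi_j(t)\geq\beta$, where $t=k-r$. Since $\mu_j(V(t-1))\geq d_j(t)$, we have $V_j(t)\geq\beta/(\lambda^r\gamma_\pi)$. Following $\pi$ then gives $V_i(k)\geq\lambda^r\gamma_\pi V_j(t)\geq\beta$.

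For the last assertion, take $\lambda=1/2$, and $\theta_{ij}=1/\Delta$ if $\gamma_{ij}>0$ and $\theta_{ij}=0$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $\Delta=2n$, and index the subsystems by $0,\dots,2n$. Put $\gamma_{i0}=1$ for $i\geq1$ and $c_0=1$. Let all other gains and offsets, and $\eta$, be zero. For $l\in[n]$, give subsystems $2l-1$ and $2l$ the threshold $2^l$. In $Y^{a\Gamma,b}$, both reach it at time $2$ with probability $ab2^{-l}$.

In a certified network, $v=V_0(1)$ has mean at most one. Given $\F_1$, the variables $V_i(2)$, $i\geq1$, are independent with means at most $v$. Markov's inequality and \eqref{eq:real} therefore give $ab2^{-l}\leq\E\min\{1,v^24^{-l}\}$. Multiplying by $2^l$ and summing over $l\in[n]$ yields
\[
nab\leq\E\Big[\sum_{l:\,2^l\leq v}2^l+\sum_{l:\,2^l>v}v^22^{-l}\Big]\leq\E[2v+2v]\leq4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
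The maximum in \eqref{eq:dp} is over a nonempty set that grows with $y$. By backward induction, $U_k$ and $U_k^*$ are Borel, take values in $[0,1]$, and are nondecreasing in $y$.

(a) Fix a certified network and a consistent labeling. Let $\sigma^k$ be the word $L(x(1))\cdots L(x(k))$. Take $W$ from Lemma~\ref{lem:dec}, let $\xi$ be independent of the network, and put
\[
J_k=\E\,U_k\big(\sigma^k,\Psi_k(W(k)\xi)\big).
\]
Then $J_0=\Val(A,1)$ and $J_T=\E\Phi(\sigma^T)$.

By Lemma~\ref{lem:dec}(c) and $\xi\geq1$, we have $\Psi_k(W(k)\xi)\geq V(k)$. This vector therefore lies in the guard of $L(x(k))$. Consequently,
\[
J_k\leq\E\,U_k^*\big(\sigma^{k-1},\Psi_k(W(k)\xi)\big)\leq\E\,U_k^*\big(\sigma^{k-1},\Psi_k(W(k-1)\xi)\big).
\]
The second inequality is Lemma~\ref{lem:absorb}, applied conditionally on $\F_{k-1}$ by means of Lemma~\ref{lem:dec}(b). By Lemma~\ref{lem:dec}(a),
\[
\Psi_k(W(k-1)\xi)=\big(A\otimes\Psi_{k-1}(W(k-1)\xi)\big)\vee d(k)\xi(k).
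\]
The vector $\xi(k)$ is independent of the pair $\big(\sigma^{k-1},\Psi_{k-1}(W(k-1)\xi)\big)$. Integrating over $\xi(k)$ and using \eqref{eq:dp} gives $J_k\leq J_{k-1}$. This proves (a).

(b) Let $Y=Y^{A,b}$. Define labels $p_1,\dots,p_T$ successively by letting $p_k$ be the first maximizer, in a fixed order of $\AP$, in the definition of $U_k^*(p_1\cdots p_{k-1},Y(k))$. Each $p_k$ is a Borel function of $\xi(1),\dots,\xi(k)$. By \eqref{eq:dp}, $\E\Phi(p_1\cdots p_T)=\Val(A,b)$.

Take the network of Theorem~\ref{thm:real}. Add to each subsystem a shift register, initially zero, that holds its last $T$ noise values. The certificates ignore the registers, so the network remains certified. As the noises are nonzero, the state at time $k\in[T]$ determines $k$ and $\xi(1),\dots,\xi(k)$, and hence $p_k$.

If the registers of a state $x$ encode such a history and $B(x)\in G_{p_k}$, put $L(x)=p_k$. At every other state, use a fixed label whose guard is $\Rp^N$. This labeling is consistent. Along trajectories we have $Y(k)\in G_{p_k}$. Since the guards are threshold guards, \eqref{eq:real} gives $V(k)\in G_{p_k}$. Thus $L(x(k))=p_k$ for all $k\in[T]$, which proves (b).

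The first two inequalities in \eqref{eq:sand} are special cases of (b) and (a). For the third, apply the first to the data $(4\Delta^2\Gamma,4\ell c,\ell\eta/\Delta^2)$. For these data, the vectors $d(k)$ are multiplied by $4\ell$. The resulting lower bound is therefore $\Val(\Delta\Gamma,1)$ for the original data. Finally, $\Risk$ is nondecreasing in the initial levels, and $\Delta\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:switch}]
We show by strong induction on $n$ that, from any pair $(x,q)$ with $B^q(x)\leq\eta^q$, the automaton is in $\bar F$ after $n$ steps with probability at most $\varkappa_n(q)$. This is clear for $n=0$.

Let $n\geq1$, and let $\tau\geq1$ be the first time at which the automaton leaves $q$. Up to and including $\tau$, the trajectory is that of the network $f^q$, which is certified by $(\Gamma^q,c^q,\eta^q)$. If $\tau\leq n$, then $B^{q(\tau)}(x(\tau))\leq\eta^{q(\tau)}$. The Markov property and the induction hypothesis then bound the conditional probability of acceptance by $\varkappa_{n-\tau}(q(\tau))$. If $\tau>n$, the indicator of acceptance is $\varkappa_0(q)$. The probability is thus at most the expectation of $\Phi_{q,n}$ under $f^q$, and Theorem~\ref{thm:spec}(a) bounds this by $\varkappa_n(q)$.
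\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Put $h_j(0)=w_j$ and $h_j(r+1)=\max_ih_i(r)a_{ij}$. By \eqref{eq:sgA}, $h(1)\leq h(0)$. By induction, $h(r)$ is nonincreasing in $r$. Moreover,
\begin{equation}\label{eq:shift}
\max_ih_i(r)(A\otimes y)_i=\max_jh_j(r+1)y_j.
\end{equation}
For $m\in[\ell]$, let $R^k_m(y)$ be the number of $r\in\{0,\dots,T-k\}$ with $\max_jh_j(r)y_j\geq t_m$. These values of $r$ form an initial segment. Hence $\max_iw_iy_i\geq t_m$ if and only if $R_m^k(y)\geq1$. Using \eqref{eq:shift}, we also have
\[
R^k(y\vee y')=R^k(y)\vee R^k(y'),\qquad R^k(A\otimes y)=(R^{k-1}(y)-1)_+.
\]
The counters $R(k)=R^k(Y(k))\in\{0,\dots,T\}^\ell$ therefore satisfy
\[
R(0)=0,\qquad R(k)=(R(k-1)-1)_+\vee D(k),
\]
where $D(k)=R^k(b\,d(k)\xi(k))$. The vectors $D(k)$ are independent. For $r\in\{0,\dots,T\}^\ell$,
\begin{equation}\label{eq:cdf}
\PP\{D(k)\leq r\}=\prod_{j=1}^N\Big(1-b\,d_j(k)\max_{m:\,r_m\leq T-k}\frac{h_j(r_m)}{t_m}\Big)_+,
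\end{equation}
where an empty maximum is zero. By backward induction, $U_k(\sigma,y)$ depends only on $R^k(y)$ and on the state of the DFA after reading $\sigma$. This gives the finite recursion.

Computing $h$ takes $O(T(N+n_A))$ operations. Evaluating \eqref{eq:cdf} for all $k$ and $r$, and taking differences to obtain the laws of the $D(k)$, takes $O(T^{\ell+1}N)$ operations. Each of the $T$ backward steps treats $|Q|(T+1)^\ell$ states, at most $(T+1)^\ell$ values of $D(k)$, and $|\AP|$ labels. Adding these counts completes the proof.
\end{proof}

\end{document}
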